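# Subjacency and the Learning of Probabilistic Tree Adjoining Grammars with Anchored Constituents

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks when syntactic movement can be learned efficiently from strings. Clark (2021a), extending Clark and Fijalkow (2020), gives a consistent estimator for a class of probabilistic Tree Adjoining Grammars (TAGs), and notes four limitations. Its input is derived trees. The nonterminals of rank 2, which carry movement, need anchoring terminals, and it is unclear what those could be. The guarantee is asymptotic. Finally, the conditions are only sufficient, so they cannot explain island constraints.

We address these together. We assume that each category of ordinary constituent has an unambiguous word. We also assume that the learner can obtain unparsed phrases of each category, either directly or from frequent diagnostic frames, which it discovers in plain sentences. Nonterminals of rank 2 need neither words nor frames, and ambiguity is unrestricted. Efficient learning then turns on a form of Subjacency: a long dependency must proceed in bounded stretches, through landing sites at which it could have ended.

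- Under Subjacency, the string distribution and the posterior probabilities of all immediate-constituent links, including long-distance ones, are learnable. The time is polynomial in the vocabulary size, the expected length, and the reciprocals of the accuracy and of the anchor, frame and landing probabilities (Theorem 1).
- If the learner is also told the landing sites, it recovers the productions between them whenever these are determined, in time polynomial also in a condition number (Theorem 2).
- Assume that learning noisy parities is hard. Then, in this setting, the grammars permitted by a finite scheme of productions are polynomially learnable *if and only if* every cycle of rank 2 categories contains one whose members must have landing sites (Theorem 3).

The upper bound interleaves the two processes that Clark envisages, one learning constituents and one learning movement. The main difficulty is that each consumes the other's estimates, so errors could grow exponentially with length. We prevent this with an estimator for movement whose bias is of sixth order in the error of the constituent model.

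## 2 Definitions

We state the definitions and results here, and give the proofs in the appendix.

Let $\Sigma$ be a finite vocabulary. An *environment* is a pair of strings, written $u\Box v$, of length $|u|+|v|$. Environments can be applied and composed:
$$(u\Box v)(w)=uwv,\qquad (u\Box v)\circ(u'\Box v')=uu'\Box v'v .$$

As we observe only strings, we describe grammars by their string yields. Nonterminals $A,B,C,D$ of rank 0 derive strings, and nonterminals $F,G,H$ of rank 2 derive environments. The productions have the forms
$$A\to a,\qquad A\to F(D),\qquad F\to B\Box,\qquad F\to\Box B,\qquad F\to G\circ H .$$
This is a Chomsky-style normal form for TAG string languages (Fujiyoshi, 2006; Kepser and Rogers, 2011). All yields have positive length.

Each production has a probability $\theta$, and these sum to one for each left hand side. We write $P_Z$ for the distribution of the yield of $Z$. We assume that derivations terminate almost surely, and that every $P_Z$ has expected length at most $L$.

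A *constituent* is a node of rank 0 in a derivation. It is an *immediate constituent* of the nearest constituent above it. In $A\to F(D)$ we think of $D$ as the site of a gap, of $A$ as the phrase to which the filler attaches, and of $F$ as the path between them. The path may be arbitrarily long, but $D$ is an immediate constituent of $A$.

| $G_1$ | $G_2$ |
|---|---|
| $S\to s$, $\ S\to X(D)$, $\ D\to d$ | $S\to s$, $\ S\to F(D)$, $\ D\to d$ |
| $X\to c\Box$ | $F\to b\Box c$, $\ F\to b\Box c\circ F$ |
| $X\to a\Box\circ X\circ\Box a$ | $F\to p\Box q\circ F$, $\ F\to N\Box\circ F$ |
| $X\to b\Box\circ X\circ\Box b$ | $N\to n$, $\ N\to[\,S\,]$ |

*Table 1: Two grammars. Long right hand sides abbreviate chains of productions, and words inside them abbreviate preterminals.*

The grammar $G_1$ is adapted from Clark's example. It generates $s$ and the strings $wcdw$ with $w\in\{a,b\}^*$, a language which is not context-free. In $G_2$ a dependency can cross any number of $b\ldots c$ and $p\ldots q$ clauses. It cannot enter the complex noun phrase $[\,S\,]$, although that phrase may contain a dependency of its own.

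The learner knows $\Sigma$ and the bounds $L,\gamma,h$, of which the last two are introduced below. We consider two kinds of input.

- **Labelled phrases.** The learner can draw strings from $P_A$ for each $A$ of rank 0.
- **Sentences with frames.** The learner can draw only from $P_S$, for a start symbol $S$. Each $A$ of rank 0 has an unknown *frame*: an environment $e$ such that $P_S(e(w))=c\,P_A(w)$ for all nonempty $w$, with $c\ge\gamma$.

Neither kind shows any internal structure.

## 3 Structural conditions

The first condition is the anchoring of Clark and Fijalkow, imposed on rank 0 only.

**Definition 3.1.** A grammar is *anchored* if each $A$ of rank 0 has a production $A\to a_A$, of probability at least $\gamma$, whose word occurs in no other production.

**Definition 3.2.** A pair $\langle A,D\rangle$ is a *landing site* for $F$ if:

1. $A\to F(D)$ has probability at least $\gamma$, and is the only production of $A$ with argument $D$;
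2. for no production $A\to F'(D')$ can $F'$ be rewritten, by productions of rank 2, to a composition with a factor $D\Box$ or $\Box D$.

The second clause forbids a constituent of the gap's category from intervening. Both $A$ and $D$ may still occur freely *inside* the constituents that hang off the path.

Choose a set of rank 2 nonterminals that have landing sites, and call them *edges*. A *step* is an edge or an expression $B\Box$ or $\Box B$. We *flatten* the grammar by substituting out the other nonterminals of rank 2. The nonlexical productions then have the forms
$$A\to (z_1\circ\dots\circ z_j)(D),\qquad F\to z_1\circ\dots\circ z_j,$$
where $F$ is an edge, $j\ge1$, and the $z_i$ are steps. An edge never rewrites to a single edge.

**Definition 3.3.** A grammar is *$h$-subjacent* if the edges can be chosen so that $j\le h$ in every flattened production.

For suitable $\gamma$, both grammars in Table 1 are 3-subjacent.

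A landing site does not provide a distributional test for its edge. In $G_2$, no environment, and no finite linear combination of environments, picks out $P_F$ (Proposition A.2). Instead we use a nonlinear identity. Form the matrix whose entries are the environment distributions of the anchors,
$$J_{AD}(e)=\frac{P_A(e(a_D))}{\theta(D\to a_D)},$$
and multiply entries by convolution under $\circ$. If $\langle A,D\rangle$ is a landing site for $F$, then
$$\theta(A\to F(D))\,P_F=(I-J^{-1})_{AD}. \tag{1}$$
The right hand side depends only on distributions over strings.

A *link* in a string consists of two nested spans, labelled $A$ and $D$. It holds in a derivation if the outer span is a constituent $A$ and the inner span is an immediate constituent $D$ of it. Every dependency between a landing site and its gap is a link.

**Theorem 1.** *There is an algorithm with the following property. Its input is labelled phrases, or sentences with frames, from an anchored $h$-subjacent grammar. Its expected running time is polynomial, of degree $O(h)$, in $|\Sigma|$, $L$, $1/\gamma$, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$ it returns:*

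*(a) a probabilistic TAG with $\|\hat P_A-P_A\|_1\le\epsilon$ for every $A$ of rank 0;*

*(b) a polynomial time procedure $\hat r$ such that, for every $A$ of rank 0,*
$$\sum_{|w|\le 4L/\epsilon}P_A(w)\sum_{\text{links }\kappa}\bigl|\hat r(\kappa\mid A,w)-\Pr(\kappa\mid A,w)\bigr|\le\epsilon .$$

*When the input is sentences, the nonterminals of rank 0 are recovered up to renaming.*

The productions themselves are not always determined. In $G_1$, for example, similar copying patterns can be built from either end of the copied string. To measure how well they are determined, suppose that each nonterminal $Z$ of the flattened grammar has a list of possible right hand sides $t$. These have the flattened forms, have at most $h$ steps, and include the true ones. Let $P_t$ be the distribution obtained by substituting the true distributions into $t$. Let $\sigma$ be the largest number in $[0,1]$ such that
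$$\Bigl\|P_Z-\sum_t x_tP_t\Bigr\|_1\ge\sigma\sum_t|x_t-\theta(Z\to t)|$$
for every $Z$ and every probability vector $x$.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that the learner is also given one landing site for each edge, and the lists.*

*If $\sigma>0$, then given a lower bound on $\sigma$ it can estimate every parameter of the flattened grammar to within $\epsilon$, with probability at least $1-\delta$. The time is polynomial also in the reciprocal of that bound. If $\epsilon$ is less than half the smallest nonzero parameter, discarding the estimates of at most $\epsilon$ leaves exactly the true productions.*

*If $\sigma=0$, a different choice of parameters on the same lists gives the same $P_Z$ for every $Z$.*

We now turn to necessity, which concerns classes of grammars. A *scheme* $U$ is a finite set of categories of ranks 0 and 2, with nonlexical productions in our normal form. Some categories of rank 2 are marked as *edge categories*, and each such $X$ occurs in a production $Y\to X(Z)$. We assume that every category of rank 2 is reachable from one of rank 0, and can be rewritten until no category of rank 2 remains.

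The class $\mathcal G(U)$ consists of the anchored grammars whose nonterminals can be mapped to categories of the same rank so that:

- every nonlexical production maps to a production of $U$;
- every nonterminal mapped to an edge category has a landing site.

Thus the scheme fixes the permitted configurations, and a language chooses its subcategories, words and probabilities. Draw an arc $X\to X'$ between categories of rank 2 when $X'$ occurs in a production of $X$. We call $U$ *subjacent* if every cycle of this graph contains an edge category.

A class is *polynomially learnable* if labelled phrases suffice to find, with probability $1-\delta$, efficiently evaluable functions within $\epsilon$ of every $P_A$ in $\ell_1$. The time must be polynomial in the size of the grammar, $L$, $1/\gamma$, $1/\epsilon$ and $1/\delta$. The *noisy parity assumption* says that no randomised polynomial time algorithm recovers $s\in\{0,1\}^k$ from examples $(x,y)$, where $x$ is uniform and $y=s\cdot x \bmod 2$ with probability $3/4$ (see Blum et al., 2003).

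**Theorem 3.** *If $U$ is subjacent, then $\mathcal G(U)$ is polynomially learnable. If $U$ is not subjacent then, under the noisy parity assumption, $\mathcal G(U)$ is not polynomially learnable, even when every constituent in the data is bracketed and labelled.*

The ban on intervention cannot be dropped either.

**Proposition 4.** *Under the noisy parity assumption, if clause 2 of Definition 3.2 is deleted, the anchored 2-subjacent grammars are not polynomially learnable.*

## 4 Discussion

The closest earlier results are those of Clark (2021a) for trees and Clark (2021b) for strings generated by some well-nested multiple context-free grammars. Both are consistency results, and both anchor the discontinuous nonterminals by terminals. Frames come from the dual approach to distributional learning (Yoshinaka, 2015), studied probabilistically by Shibata and Yoshinaka (2016). Hsu et al. (2012) give efficient estimators for restricted parsing models. We know of no earlier polynomial guarantee for ambiguous TAGs whose discontinuous nonterminals are identified by neither words nor environments.

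The attempt to derive locality from learnability goes back to Hamburger and Wexler (1975) and Wexler and Culicover (1980). Their constraints suffice for learning from deep structures paired with strings. Pearl and Sprouse (2013) and Hanson (2024) learn islands from movement paths that have already been parsed. Hao (2019) questions whether learnability is restrictive enough to explain typology.

Theorem 3 shows that efficient learnability does impose a restriction. Suppose a recursive construction has no edge category. A learnable scheme may let it recur freely at rank 0, as the complex noun phrase does in $G_2$. But the scheme cannot let a dependency travel round it indefinitely, so at some depth the construction must be an island. This is the shape of Chomsky's (1973) account, and Proposition 4 gives a similar role to a condition resembling Relativized Minimality (Rizzi, 1990).

The explanation has limits. It does not say which categories are edges. The hardness concerns whole classes, in which categories can be subdivided freely, and says nothing about an individual language. Frames and anchors for every category of constituent are an idealisation, and our polynomials are far too large for practical use.

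Several of the tools are borrowed. Equation (1) is a renewal equation, of the kind that defines Boolean cumulants (Speicher and Woroudi, 1997). Our correction of it is a higher-order form of the iteration of Schulz (1933), used in the spirit of higher-order bias correction (Robins et al., 2008). The encoding of parities in distributions is due to Kearns et al. (1994).

## Appendix

Assume $\epsilon\le1$ and put $n=\lceil4L/\epsilon\rceil$. By anchoring, there are at most $|\Sigma|$ nonterminals of rank 0.

The algorithm has an accuracy parameter $\tau$. We write $x\lesssim y$ if $x\le Cy$, where $C$ is a fixed polynomial of degree $O(h)$ in $|\Sigma|$, $n$ and $1/\gamma$. This polynomial *depends neither on $\tau$ nor on the stage of the algorithm*. We take $\tau$ to be the reciprocal of a sufficiently large polynomial of the same kind.

A superscript $\ell$ restricts a function to arguments of length $\ell$. "Evaluable" and "samplable" mean in polynomial time. Each estimate uses fresh samples and is rounded to polynomially many bits. There are polynomially many estimates, so by Hoeffding's inequality we may assume that all of them meet their stated tolerances.

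### A Environments

Consider matrices indexed by nonterminals of rank 0, whose entries are real functions on environments. Define
$$(MM')_{AD}(e)=\sum_C\sum_{e_1\circ e_2=e}M_{AC}(e_1)M'_{CD}(e_2),\qquad \|M\|=\max_A\sum_{D,e}|M_{AD}(e)| .$$
The identity $I$ is supported on $\Box$. The norm is submultiplicative, and remains so when we discard environments above a given length. A matrix whose part of length zero is $I$ has a two-sided inverse, given by a geometric series.

Take a random derivation from $A$. Let $J_{AD}(e)$ be the expected number of constituents $D$ whose environment in the yield is $e$, counting the root. Let $K_{AD}(e)$ count only the immediate constituents of the root.

**Lemma A.1.** *For every word $b$,*
$$P_A(e(b))=\sum_C J_{AC}(e)\,\theta(C\to b). \tag{2}$$
*In particular, $J$ is the matrix of Section 3. Moreover $J^{-1}=I-K$, $0\le K\le J$, $K^0=0$, and $\|J\|,\|J^{-1}\|\le2L$. Equation (1) holds.*

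*Proof.* For (2), classify derivations by the production that introduces the displayed occurrence of $b$.

Every constituent other than the root lies in exactly one immediate constituent of the root. Given the label of the latter, its derivation is independent of its environment. Hence $J=I+KJ$.

A nonlexical constituent has at least two immediate constituents, all with nonempty yield. Thus $K^0=0$, and no two constituents have the same span. A derivation with $m$ words has at most $2m-1$ constituents, and its root has at most $m$ immediate ones. This gives the norm bounds.

At a landing site, the only immediate constituent $D$ of an $A$ is the argument of $A\to F(D)$. So $K_{AD}=\theta(A\to F(D))P_F$. ∎

We will use the following consequence, in any truncation by length. If $M^0=I$ and $\|M-J\|\le1/(4L)$, then the identity $M^{-1}-J^{-1}=J^{-1}(J-M)M^{-1}$ gives
$$\|M^{-1}\|\le4L,\qquad\|M^{-1}-J^{-1}\|\le8L^2\|M-J\|. \tag{3}$$

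**Proposition A.2.** *In $G_2$, with positive parameters, $P_F$ is not a finite linear combination of functions $u\Box v\mapsto P_A(l\,u\,m\,v\,r)$ with $l,m,r\in\Sigma^*$.*

*Proof.* Given such a combination, take $k$ greater than every $|m|$ in it. Put $t=b^kdc^k$ and
$$e_1=p\,[\,b^k\Box c^k\,]\,t\,q,\qquad e_2=p\,[\,t\,]\,b^k\Box c^k\,q .$$
Then $P_F(e_1)=0<P_F(e_2)$.

Writing $T$ for $F(D)$ turns $G_2$ into a probabilistic context-free grammar. Its phrases of length greater than one are well bracketed in the pairs $bc$, $pq$ and $[\,]$, and every matched pair $b\ldots c$ spans a $T$.

Suppose that $l\,e_i(m)\,r$ is well bracketed. As $|m|<k$, the string $m$ leaves the first $b$ of $b^kmc^k$ open, and $c^k$ closes every bracket left open by $m$. If that first $b$ were closed before the last $c$, the next $c$ would meet an open $[$ or $p$. If it were still open after the last $c$, the following $]$ or $q$ would meet an open $b$. So $b^kmc^k$ spans a $T$, and so does $t$.

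Exchanging these two subtrees preserves probability. Hence $P_A(l\,e_1(m)\,r)=P_A(l\,e_2(m)\,r)$, and the combination takes equal values at $e_1$ and $e_2$. ∎

### B Frames and anchors

**Lemma B.1.** *From sentences with frames one can obtain, in expected polynomial time, exactly one sampler for each $A$ of rank 0, whose distribution $P'_A$ satisfies $\|P'_A-P_A\|_1\le\tau^3$.*

*Proof.* We use the vertex-finding argument of Arora et al. (2012). Let $m(e)$ be the probability that a sentence has the form $e(w)$ with $w$ nonempty. Let $Q_e$ be the conditional distribution of $w$.

A frame has $m(e)\ge\gamma$, and hence length at most $L/\gamma$. Collect the environments of at most that length from a first sample, and keep those whose estimated $m(e)$ is at least $\gamma/2$. This leaves polynomially many environments, all with $m(e)\ge\gamma/4$, including a frame for each $A$. Each $Q_e$ can be sampled by rejection.

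Put $x_A(e)=J_{SA}(e)/m(e)$. Since constituents have distinct spans, $Q_e\ge\sum_Ax_A(e)P_A$, and so $\sum_Ax_A(e)\le1$. Let $R_e$ be the restriction of $Q_e$ to single words, and let $\theta_A=\theta(A\to\cdot)$ be the vector of lexical probabilities. By (2), $R_e=\sum_Ax_A(e)\theta_A$. A frame for $A$ has $R_e=\theta_A$. For any subprobability vector $x$,
$$\gamma(1-x_A)\le\Bigl\|\sum_Bx_B\theta_B-\theta_A\Bigr\|_1\le2(1-x_A), \tag{4}$$
where the first inequality comes from the coordinate $a_A$.

Estimate each $R_e$ to within $\eta$ in $\ell_1$, and let $r=12\eta/\gamma$. Retain an estimated point if it is more than $2\eta$ from the convex hull of $0$ and the estimated points farther than $r$ from it. This test is a linear program.

Consider a frame for $A$. By (4), the points farther than $r$ from it have $1-x_A\ge(r-2\eta)/2$. So do their convex combinations with $0$. By (4) again, the estimated hull is at distance at least $\gamma(r-2\eta)/2-2\eta\ge3\eta$. The frame is therefore retained.

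A point farther than $r$ from every frame is within $2\eta$ of the hull of $0$ and the frames, so it is rejected. Every retained $e$ thus has $\|R_e-\theta_A\|_1\le r+2\eta$ for some $A$, and then
$$\|Q_e-P_A\|_1\le2(1-x_A(e))\le28\eta/\gamma^2 .$$
Take $\eta=\gamma^2\tau^3/28$. Distinct vectors $\theta_A$ are at least $2\gamma$ apart, so grouping the retained points at distance $\gamma$ gives one group for each $A$. Choose one environment from each group. ∎

From now on we use only such samplers $P'_A$, which covers both kinds of input.

Estimate every $\theta(A\to b)=P_A(b)$ to within $2\tau^3$. For each $D$, choose a word whose estimate $\hat\alpha_D$ under $D$ is at least $\gamma/2$, and whose other estimates are at most $2\tau^3$. The true anchor qualifies. From here on, $a_D$ denotes the chosen word. Define
$$J'_{AD}(e)=P'_A(e(a_D))/\hat\alpha_D\quad(1\le|e|\le n),\qquad (J')^0=I .$$
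A string of length at most $n+1$ has at most $n+1$ expressions as $e(a_D)$. So (2) gives, on lengths at most $n$,
$$\|J'-J\|\lesssim\tau^3. \tag{5}$$

### C Estimators

For a nonnegative function $p$ of mass $|p|$ and a probability distribution $q$, define
$$\mathcal L(p,q)=\sum_wp(w)\log\frac{p(w)}{|p|\,q(w)},$$
with $\mathcal L(0,q)=0$. This is $|p|$ times a Kullback–Leibler divergence, so it does not increase when both arguments are pushed forward by a map. Additivity, convexity and Pinsker's inequality give
$$\mathcal L\Bigl(\bigotimes_ip_i,\bigotimes_iq_i\Bigr)=\sum_i\mathcal L(p_i,q_i)\prod_{k\ne i}|p_k|, \tag{6}$$
$$\mathcal L\Bigl(p,\sum_t\frac{|p_t|}{|p|}q_t\Bigr)\le\sum_t\mathcal L(p_t,q_t)\quad\text{for }p=\sum_tp_t\ne0, \tag{7}$$
$$\bigl\|p-|p|q\bigr\|_1^2\le2|p|\,\mathcal L(p,q). \tag{8}$$

An *$\eta$-oracle* for $p$ takes an evaluable function $\phi$ with values in $[0,1]$, and returns $\sum_wp(w)\phi(w)$ to within $\eta$.

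**Lemma C.1.** *Let $g_1,\dots,g_M$ be evaluable distributions on a finite set. Let $p\ge0$, $|p|\le1$ and $\eta\le1/4$. Given an $\eta$-oracle for $p$, one can find in time polynomial in $M$ and $1/\eta$ a mixture $q$ of the $g_j$ such that*
$$\mathcal L(p,q)\le\mathcal L(p,q^*)+5M\sqrt\eta$$
*for every mixture $q^*$. The procedure returns a mixture whatever the oracle answers.*

*Proof.* We may assume that $p$ vanishes wherever all the $g_j$ do, since otherwise the bound is vacuous. The ratios below are set to zero at such points.

Let $\lambda=\sqrt\eta$. For $x$ in the simplex, put
$$q_x=\sum_j\bigl((1-\lambda)x_j+\lambda/M\bigr)g_j,\qquad\Phi(x)=\sum_wp(w)\log q_x(w).$$
The function $\Phi$ is concave, with partial derivatives $(1-\lambda)\sum_wp(w)g_j(w)/q_x(w)$. Since $g_j/q_x\le M/\lambda$, the oracle gives each of these to within $M\lambda$. After clipping to $[0,M/\lambda]$, the estimated gradient has Euclidean norm at most $R=M^{3/2}/\lambda$.

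We use projected gradient ascent (Zinkevich, 2003). Let $v_t$ be the estimated gradient at $x_t$, and let $x_{t+1}$ be the projection of $x_t+\beta v_t$ onto the simplex. For any $x^*$, expanding $\|x_{t+1}-x^*\|_2^2$ and telescoping gives
$$\frac1T\sum_{t=1}^T\langle v_t,x^*-x_t\rangle\le\frac1{\beta T}+\frac{\beta R^2}2 .$$
This is at most $\lambda$ when $\beta=\lambda/R^2$ and $T\ge2R^2/\lambda^2$. By concavity, the average $\bar x$ of the iterates satisfies $\Phi(x^*)-\Phi(\bar x)\le\lambda+2M\lambda$.

If $x^*$ gives the weights of $q^*$, then $q_{x^*}\ge(1-\lambda)q^*$. This costs at most a further $2\lambda$. Return $q_{\bar x}$. ∎

It is essential that $\mathcal L(p,q^*)$ has coefficient one here. The next lemma supplies an oracle for the edges that is much more accurate than the model from which it is built.

**Lemma C.2.** *Let $1\le\ell\le n$. Suppose that for each $A$ we have an evaluable, samplable subprobability distribution $\hat P_A$ on strings of length at most $\ell$, with*
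$$\sum_{k\le\ell}\|\hat P_A^k-P_A^k\|_1\le n\bigl(\sqrt{8L\tau}+2\tau^3\bigr). \tag{9}$$
*Then we can construct:*

*(i) evaluable matrices $\hat J$ and $\tilde K$ with $\|\hat J-J\|,\|\tilde K-K\|\lesssim\tau^{1/2}$ on lengths less than $\ell$;*

*(ii) an $\eta$-oracle for every $K_{AD}^\ell$, with $\eta\lesssim\tau^3$.*

*Proof.* (i) Work with lengths less than $\ell$. Define $\hat J$ in the same way as $J'$, with $\hat P$ in place of $P'$. By (5) and (9), $\|\hat J-J\|\lesssim\tau^{1/2}$. By (3), the matrix $\hat K=I-\hat J^{-1}$ satisfies $\|\hat K-K\|\lesssim\tau^{1/2}$.

We can evaluate $\hat K$ at $e$ by applying the recursion
$$\hat K=(\hat J-I)-\hat K(\hat J-I)$$
to the $O(\ell^2)$ left factors of $e$ under $\circ$. Let $\tilde K$ be $\hat K$ clipped pointwise to the interval $[0,\hat J]$. Since $0\le K\le J$, we have pointwise
$$|\tilde K-K|\le|\hat K-K|+|\hat J-J| .$$
This proves (i).

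(ii) Now work with lengths at most $\ell$, and set $\tilde K^\ell=0$. Put
$$X=I-\tilde K,\qquad E=I-J'X,\qquad Y=\sum_{i=1}^6(-1)^{i-1}\binom6iX(J'X)^{i-1}.$$
The binomial theorem gives $Y=(J')^{-1}(I-E^6)$.

Since $J(I-K)=I$, we have $E=J(\tilde K-K)+(J-J')X$. So the part of $E$ of length less than $\ell$ has norm $\lesssim\tau^{1/2}$. The part $E^\ell$ need not be small. But $E^0=0$, so $E^\ell$ contributes nothing to $E^6$ at lengths at most $\ell$. Therefore $\|E^6\|\lesssim\tau^3$, and by (3) and (5),
$$\|Y-(I-K)\|\lesssim\tau^3. \tag{10}$$

It remains to estimate sums against $Y$. Say that a matrix $M$ has a *sampler of weight $W$* if, given $A$, we can draw a triple $(c,D,e)$ with $|c|\le W$ such that
$$\mathbb E\bigl[c\,\mathbf 1(D=D_0,\,e=e_0)\bigr]=M_{AD_0}(e_0)\quad\text{for all }D_0,e_0 .$$

For $J'-I$, draw a phrase from $P'_A$ and a uniform position in $\{1,\dots,n+1\}$. Suppose that the phrase has length between $2$ and $\ell+1$, and that the position holds some $a_D$. Then return $D$, the environment of that position, and $c=(n+1)/\hat\alpha_D$. Otherwise return $c=0$.

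The same construction, applied to $\hat P_A$, samples $\hat J-I$. Multiplying its $c$ by $\tilde K_{AD}(e)/\hat J_{AD}(e)\in[0,1]$ samples $\tilde K$.

A sum of matrices is sampled by choosing a summand at random and rescaling. A product is sampled by running the second sampler independently from the nonterminal returned by the first, composing the environments, and multiplying the values of $c$. As $Y$ is a fixed polynomial in $J'-I$ and $\tilde K$, it has a sampler of polynomial weight.

To answer a query $\phi$ about $K_{AD}^\ell$, take many draws for row $A$ of $Y$. Average $-c\,\phi(e)$, counting zero unless the nonterminal drawn is $D$ and $|e|=\ell$. Polynomially many draws make the sampling error at most $\tau^3$, and (10) bounds the bias. ∎

### D Algorithm

The learner does not know the landing sites, so it tries all pairs. A *name* is a nonterminal $A$ of rank 0 or a pair $\langle A,D\rangle$. For every name $Z$ and every $1\le\ell\le n$, it builds a distribution $q_{Z,\ell}$ on yields of length $\ell$.

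An *estimated step* of length $k$ is one of $q_{B,k}\Box$, $\Box q_{B,k}$ and $q_{\langle B,C\rangle,k}$. The *candidates* of length $\ell$ are the following distributions, in which all parts are independent and have positive lengths summing to $\ell$.

- For rank 0 and $\ell=1$, they are the point masses on words.
- For rank 0 and $\ell>1$, they are all $(z_1\circ\dots\circ z_j)(q_{D,k})$, for estimated steps $z_i$ and $1\le j\le h$.
- For pairs, they are all $z_1\circ\dots\circ z_j$ with $1\le j\le h$, except a single $q_{\langle B,C\rangle,\ell}$.

There are $M\le(|\Sigma|n)^{O(h)}$ candidates.

**Algorithm A.**

1. Obtain the samplers $P'_A$ and the words $a_A$, as in Appendix B.
2. Estimate each $|P_A^\ell|$ to within $2\tau^3$ by an empirical frequency $\hat m_{A,\ell}$, using one sample for all $\ell\le n$.
3. For $\ell=1,\dots,n$:
   - (a) For each $A$, obtain $q_{A,\ell}$ from Lemma C.1, using sample averages as the oracle for $P_A^\ell$.
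   - (b) Put $\hat P_A=\sum_{k\le\ell}\hat m_{A,k}\,q_{A,k}$, and construct the oracles of Lemma C.2.
   - (c) For each pair, obtain $q_{\langle A,D\rangle,\ell}$ from Lemma C.1, using the oracle for $K_{AD}^\ell$.
4. Return the normalised $\hat P_A$, with the last $\hat J$ and $\tilde K$.

Each candidate uses only distributions that have already been built. Together these form a probabilistic TAG of polynomial size, with nonterminals $(Z,\ell)$. They can be sampled top down, and evaluated by dynamic programming over substrings and pairs of substrings. So the algorithm runs in the time claimed.

**Proof of Theorem 1.** Identify each edge with one of its landing sites. Distinct edges receive distinct names. Call a name *true* if it has rank 0 or is the name of an edge.

For true $Z$, let $\nu_Z$ be the expected number of nodes in a flattened derivation from $Z$. A derivation with $m$ words has $m$ lexical nodes and at most $m-1$ branching nodes. Each remaining node is an edge whose only child has rank 0, and there are at most $2m-1$ of those. So $\nu_Z\le4L$. Writing $Z_1,Z_2,\dots$ for the nonterminals on the right of a flattened production $\pi$ of $Z$, we have
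$$\nu_Z=1+\sum_\pi\theta(\pi)\sum_i\nu_{Z_i}.$$

We prove, by induction in the order of construction, that
$$\mathcal L(P_Z^\ell,q_{Z,\ell})\le\tau\nu_Z\qquad\text{for every true }Z. \tag{11}$$
We make no claim about the other names. They merely add candidates.

If $P_Z^\ell=0$ there is nothing to prove. Otherwise, $P_Z^\ell$ is a sum over productions $\pi$ and divisions $\ell=\sum_i\ell_i$. Each nonlexical term is $\theta(\pi)$ times the image of $\bigotimes_iP_{Z_i}^{\ell_i}$ under the yield function of $\pi$. The corresponding image of $\bigotimes_iq_{Z_i,\ell_i}$ is a candidate, by $h$-subjacency. Lexical terms are matched exactly by point masses.

By (6), (7) and the induction hypothesis, some mixture $q^*$ of candidates satisfies
$$\mathcal L(P_Z^\ell,q^*)\le\sum_\pi\theta(\pi)\sum_i\tau\nu_{Z_i}\sum_{\ell_1+\ell_2+\dots=\ell}\ \prod_{k\ne i}|P_{Z_k}^{\ell_k}|\le\tau(\nu_Z-1).$$
The innermost sum is at most one, because the other lengths determine $\ell_i$.

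It remains to show that fitting adds at most $\tau$. If $Z$ has rank 0, sample averages give a $2\tau^3$-oracle for $P_Z^\ell$. If $Z$ is an edge named $\langle A,D\rangle$, then (11) already holds for all nonterminals of rank 0 at all lengths up to $\ell$. By (8), hypothesis (9) holds. Lemma C.2 therefore gives an $\eta$-oracle, with $\eta\lesssim\tau^3$, for
$$K_{AD}^\ell=\theta(A\to Z(D))\,P_Z^\ell .$$

The loss is homogeneous in its first argument, and $\theta(A\to Z(D))\ge\gamma$. So in both cases Lemma C.1 adds at most
$$5M\sqrt\eta/\gamma\lesssim\tau^{3/2}.$$
The implied polynomial does not depend on the stage, so this is at most $\tau$ by the choice of $\tau$. This proves (11).

For (a), equation (9) holds with $\ell=n$, and its right hand side is at most $\epsilon/4$. By Markov's inequality, strings longer than $n$ have probability at most $\epsilon/4$. Normalising at most doubles the total error.

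For (b), a link with labels $B,D$ in a phrase $w$ of $A$ corresponds to a factorisation $w=e(e'(s))$. The joint probability of $w$ and the link is
$$j=J_{AB}(e)\,K_{BD}(e')\,P_D(s).$$
Let $\hat\jmath$ be the same product formed from $\hat J$, $\tilde K$ and the unnormalised $\hat P$. Replace one factor at a time, and use (9) and Lemma C.2(i) with $\ell=n$. This shows that the sum of $|j-\hat\jmath|$, over all links and all $|w|\le n$, is $\lesssim\tau^{1/2}$.

Put $\hat r=\min(1,\hat\jmath/\hat P_A(w))$, or $\hat r=0$ if the denominator vanishes. The true posterior $r=j/P_A(w)$ lies in $[0,1]$, so
$$P_A(w)\,|r-\hat r|\le|j-\hat\jmath|+2\,|P_A(w)-\hat P_A(w)| .$$
A string of length at most $n$ has at most $|\Sigma|^2n^4$ links. The sum in (b) is therefore $\lesssim\tau^{1/2}$, and so is at most $\epsilon$. ∎

**Proof of Theorem 2.** Run Algorithm A at a finer accuracy. For an edge named $\langle A,D\rangle$, estimate the masses $|K_{AD}^\ell|$ by the query $\phi=1$, replacing negative answers by zero. Mix the $q_{\langle A,D\rangle,\ell}$ with these weights, and normalise. Using (1), (8) and (11), we obtain evaluable, samplable distributions with $\|\hat P_Z-P_Z\|_1\le\epsilon'$ for every true $Z$, in time polynomial in $1/\epsilon'$. Substituting them into a right hand side $t$ gives $\|\hat P_t-P_t\|_1\le(h+1)\epsilon'$.

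Fix $Z$, whose list has $m\le|\Sigma|^{O(h)}$ entries up to a factor depending on $h$. Let $\mu$ be the uniform mixture of $\hat P_Z$ and the $\hat P_t$. Then
$$\Bigl\|\hat P_Z-\sum_tx_t\hat P_t\Bigr\|_1=\mathbb E_{w\sim\mu}\Bigl|\frac{\hat P_Z(w)}{\mu(w)}-\sum_tx_t\frac{\hat P_t(w)}{\mu(w)}\Bigr| ,$$
and every ratio is at most $m+1$. Apply Hoeffding's inequality on a net of the simplex. Polynomially many draws then estimate this quantity to within $\epsilon'$, uniformly in $x$. Minimising the estimate is a linear program.

At the true parameters the displayed norm is at most $(h+2)\epsilon'$. So the minimiser $\hat x$ satisfies
$$\Bigl\|P_Z-\sum_t\hat x_tP_t\Bigr\|_1\le(2h+6)\epsilon' .$$
Taking $\epsilon'\le\sigma\epsilon/(2h+6)$ proves the first claim.

For each $Z$, the differences $x-\theta$ generate a polyhedral cone, whose unit vectors form a compact set. So if $\sigma=0$, there are $Z$ and $x\ne\theta$ with $\sum_tx_tP_t=P_Z$. Replace the parameters of $Z$ by $x$. The original distributions still satisfy the equations of the grammar. These equations have a unique solution supported on positive lengths, by induction on length, taking rank 0 first. Hence no distribution changes. ∎

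### E Necessity

**Proof of Theorem 3.** Suppose that $U$ is subjacent and has $r$ non-edge categories of rank 2. Take as edges the nonterminals mapped to edge categories. A chain of non-edges has length at most $r$, so every grammar in $\mathcal G(U)$ is $2^{r+1}$-subjacent. Theorem 1 applies.

Now suppose that some cycle contains no edge category. There is a production $Y\to X_0(Z)$ and a path from $X_0$ to this cycle. If the path contains an edge category, we start it at the last one, which also occurs in a production of that form. Going round the cycle, we get for every $k\ge1$ a path $X_0,X_1,\dots,X_k$ in which only $X_0$ can be an edge category. Its $i$th arc comes from a production
$$X_{i-1}\to W_i\circ X_i\qquad\text{or}\qquad X_{i-1}\to X_i\circ W_i .$$

Given $s\in\{0,1\}^k$, we build a grammar in three parts.

*Bits.* For each category $W$ and bit $b$, create a nonterminal $W^b$. If $W$ has rank 0, then $W^b$ rewrites only to a new word. If $W$ has rank 2, take the first production in a shortest rewriting of $W$ that removes all categories of rank 2. Give $W^b$ that production alone, with superscript $b$ throughout. Each $W^b$ then has a single yield, whose shape is independent of $b$ and whose words reveal $b$.

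*The path.* Create $H_{0,0}$ of category $X_0$, and $H_{i,p}$ of category $X_i$ for $1\le i\le k$ and $p\in\{0,1\}$. For each bit $b$ include, with probability $1/2$, the production
$$H_{i-1,p}\to W_i^b\circ H_{i,\;p+s_ib\bmod2},$$
with the factors reversed if the scheme requires it. Give $H_{k,p}$ the right hand side of $X_k^p$ with probability $3/4$, and that of $X_k^{1-p}$ with probability $1/4$.

*Landing sites.* Let $F$ be $H_{0,0}$ or any $W^b$ of edge category. For each such $F$, create new nonterminals $A_F$ and $D_F$ with new anchors, taking their categories from a suitable production of $U$. Let $D_F$ rewrite only to its anchor. Let $A_F$ rewrite to its anchor or to $F(D_F)$, each with probability $1/2$.

This grammar belongs to $\mathcal G(U)$, with $\gamma=1/2$, and both its size and $L$ are $O(k)$. Among the nonterminals of rank 0, only $A=A_{H_{0,0}}$ has a distribution that depends on $s$. With probability $1/2$ it yields its anchor. Otherwise it yields $w(x,y)$, where $(x,y)$ is a noisy parity example and $w$ is an injective encoding independent of $s$. The labelled constituents of $w(x,y)$ are also independent of $s$. So all of the learner's input can be simulated from noisy parity examples.

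Run a polynomial learner with $\epsilon=1/32$. For each $x$, predict the $y$ for which $\hat P_A(w(x,y))$ is larger. The two true probabilities differ by $2^{-k}/4$, so each wrong prediction contributes at least that much to the $\ell_1$ error. The prediction thus equals $s\cdot x$ for at least $7/8$ of all $x$.

Take a uniform $x$, and add the predictions at $x$ and at $x$ with its $i$th bit flipped. The sum is $s_i$ with probability at least $3/4$. Majority votes recover $s$, contradicting the assumption. ∎

**Proof of Proposition 4.** Use preterminals $B_0,B_1,D,E$, with words $0,1,d,e$. For $1\le i\le k$ and each bit $b$ include, with probability $1/2$,
$$H_{i-1,p}\to B_b\Box\circ H_{i,\;p+s_ib\bmod 2}.$$
Let $H_{k,0}$ rewrite to $D\Box$ with probability $3/4$ and to $\Box D$ otherwise. Reverse these probabilities for $H_{k,1}$.

Give each $H_{i,p}$ a new nonterminal $A_{i,p}$, which rewrites to a new anchor or to $H_{i,p}(D)$, each with probability $1/2$. Clause 1 of Definition 3.2 holds for every $H_{i,p}$. So without clause 2 the grammar is 2-subjacent. Yet the nonlexical yield of $A_{i,p}$ is a uniform bit string followed by $dd$, whatever $s$ is.

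Finally add a nonterminal $A$, which rewrites to a new anchor or to $H_{0,0}(E)$, each with probability $1/2$. Its nonlexical yield is $x$ followed by $de$ or $ed$, according to the noisy parity of $x$. The reduction in the proof of Theorem 3 now applies unchanged. ∎
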